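\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}
\renewcommand{\epsilon}{\varepsilon}

\title{The Cost of Bottlenecks in Intrinsic Dimension Estimation}
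\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite sample guarantees for estimating the dimension of a manifold are usually stated in terms of its reach, and they become vacuous when distant parts of the manifold come close together in the ambient space. We determine what such bottlenecks cost. For manifolds of bounded curvature, volume at most $V$ and reach at least $\tau$, distinguishing dimension $d\ge3$ from dimension $d+1$ takes $\min\{\sqrt{V\tau^{-d}},V^{(d+1)/2}\}$ samples, up to constants that do not depend on the ambient dimension. In particular, no assumption on the reach is needed. With $\beta$ bounded derivatives, $3\le\beta<d$, the reach-free sample complexity drops to $V^{1+d/\beta+o(1)}$. The lower bounds come from a random connected manifold whose samples look higher dimensional long after every unit patch has received many points.
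\end{abstract}

\section{Introduction}

Methods that exploit the manifold hypothesis typically take the dimension $d$ of the data manifold $M\subset\rr^D$ as an input, so one would like to know how many samples are needed to find it. The standard answers involve the reach $\tau$ of $M$. The reach can be small for two unrelated reasons \citep{aamari2019reach}: the manifold may bend sharply, or it may have a \emph{bottleneck}, where two regions that are far apart along $M$ nearly touch in $\rr^D$. Bending is a local property, and it is reasonable to assume that it is bounded. A bottleneck is a global accident of the imbedding, and no amount of smoothness rules it out.

\citet{block2022} put this distinction at the center of their study of dimension estimation. They argued, with evidence from image data, that real data manifolds have a reach far below the scale of their intrinsic geometry, and they designed a Wasserstein estimator that would operate at the larger scale if geodesic distances were known. These distances have to be learned from a neighborhood graph, however, and their guarantee ends up requiring more than $\vol(M)\tau^{-d}$ samples. They observed that other nearest neighbor estimators face the same obstacle. This leaves a basic question: are bottlenecks an obstacle to these methods, or to dimension estimation itself?

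We answer this question with matching upper and lower bounds. Choose the unit of length so that $M$ is smooth at scale one: each point lies on a patch of $M$ of radius one that is the graph of a function with $\beta$ bounded derivatives. The case $\beta=2$ is a bound on the second fundamental form. Different patches may come arbitrarily close to each other, and the reach $\tau\in[0,1]$ now measures only the bottlenecks.

\begin{theorem}[Informal version of Theorem \ref{thm:main}]
Let $2\le\beta<d$. Consider distributions with density bounded above and below on a compact manifold that is $C^\beta$ at scale one, has volume at most $V$, and has reach at least $\tau\ge0$. The number of samples that is necessary and sufficient to distinguish dimension $d$ from dimension $d+1$ is
\begin{equation*}
\min\left\{V^{\frac12}\,\delta^{-\frac d2},\; V\,\delta^{-\frac d\beta}\right\},\qquad\text{where }\delta=\tau\vee\frac1V .
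\end{equation*}
This holds up to constant factors if $\beta=2$, and up to a factor $V^{o(1)}$ if $\beta\ge3$.
\end{theorem}

The theorem has three consequences. First, bottlenecks are costly for every estimator. With an oracle for geodesic distances, $O(\sqrt V)$ samples suffice. Without it, for $\beta=2$ and $\tau\ge1/V$, one needs $\sqrt{V\tau^{-d}}$ samples, which is as many as would be needed if the manifold were allowed to bend at scale $\tau$. In this range the bound on curvature is of no help at all.

Second, the cost saturates. Once $\tau<1/V$, the reach no longer matters, and the dimension can be found from a number of samples that depends only on the volume. This is so even though the intrinsic metric cannot be recovered. For instance, take a closed curve in $\rr^3$ with two strands at distance $\tau$, and let the strands change places along a stretch of length $\asymp\tau^{1/\beta}$. The geodesic distances change macroscopically, but the uniform measure moves by only $O(\tau^{1/\beta})$ in total variation.

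Third, smoothness matters. When the reach is of order one, derivatives beyond the second are irrelevant to the sample complexity. With no bound on the reach, they lower the exponent of $V$ from $(d+1)/2$ to $1+d/\beta$. The optimal procedure changes as well. For $\beta=2$ it uses a single number, the distance between the two closest sample points. For $\beta\ge3$ it asks whether a smooth manifold of small volume can be fitted through the sample.

Most of the work is in the lower bound. To see the difficulty, let $\beta=2$ and $\tau=0$. The natural hard instance is a stack of $V$ nearly parallel sheets at spacing $1/V$, which imitates a solid cube of dimension $d+1$. Perturbing the sheets by independent bumps of height $1/V$ hides them only until two sample points fall on the same bump, which happens at $n\asymp V^{1/2+d/4}$. We must hide them up to $n\asymp V^{(d+1)/2}$, when there are $V^{d/2}$ such pairs and each sheet carries $V^{(d-1)/2}$ points. A pair of this kind is informative only to someone who knows the local direction of the sheets. We therefore randomize that direction at every scale, and prove that it cannot be learned.

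We summarize the results as follows:
\begin{itemize}
\item In Section \ref{sec:estim}, we give estimators whose sample complexity depends on neither the reach nor the ambient dimension (Propositions \ref{prop:pair} and \ref{prop:fit}). They need no smoothness of the density.
\item In Section \ref{sec:lower}, we prove lower bounds that match for all values of the volume and the reach. The hard instances are connected, have nearly uniform density, and lie in $\rr^{2d+2}$.
\item Both bounds extend to distinguishing $d$ from $(1+\gamma)d$ for $\gamma<1/\beta$. With no assumption on the reach, the exponent of $V$ is $\min\{\frac12+\frac1{2\gamma},1+\frac1{\beta\gamma}\}$.
\end{itemize}
Our upper bounds also hold for $\gamma\ge1/\beta$, but we do not prove that they are sharp there. We work throughout with noiseless samples, and we do not track how constants depend on $d$.

\paragraph{Notation:} We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed Euclidean ball, and $S^\epsilon$ for the closed $\epsilon$-neighborhood of a set $S$. The geodesic distance on $M$ is $d_M$, and $B^M(p,r)$ is the open geodesic ball. Manifolds are compact, connected, imbedded and without boundary. The uniform measure on $M$ is its volume measure divided by $\vol M$. We fix integers $d,m\ge1$ and $\beta\ge2$, and numbers $0<w<1<W$. Constants $c,C$, and those implied by $\asymp$, may depend on these five quantities. They never depend on $V$, $\tau$ or $D$.

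\subsection{Related Work}

\paragraph{Dimension Estimation} The best known estimators count close pairs \citep{grassberger1983} or compare nearest neighbor distances \citep{levina2004}; see \citet{binnie2025} for a survey. \citet{eckmann1992} observed that pair counting needs about the square root of a covering number. \citet{grillet2022} proved explicit bounds of order $\sqrt{\vol M}$ for uniform samples from manifolds of reach one, and our Proposition \ref{prop:count} is a version of their result for bounded densities. Estimators based on optimal transport were introduced by \citet{block2022} and made faster by \citet{genans2026}. The finite sample guarantees for manifolds in these works assume a lower bound on the reach.

The closest model to ours is that of \citet{kim2019}, who have separate parameters for the local and the global reach and study how fast the probability of error decays with $n$. Their upper bound diverges as the global reach tends to zero, and their lower bound involves only the local reach, so the effect of bottlenecks is left undetermined.

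\paragraph{Manifold Learning} Our smoothness condition is modeled on that of \citet{aamari2019rates}, with the condition on the reach separated from it. That smoothness helps to separate nearby surfaces is known from clustering \citep{arias2011}. \citet{arias2005} determined how many uniform points of a cube can lie on one H\"older curve or surface, and the exponent in Proposition \ref{prop:fit} is the one that their results suggest. To make the bound independent of $D$ we use sample compression \citep{littlestone1986}.

\paragraph{Lower Bound Techniques} We use the second moment method for mixtures \citep{ingster2003}. Our exponential moment bound, Lemma \ref{lem:martingale}, is a variant of the inequality of \citet{freedman1975} in which the conditional variance is itself controlled recursively, an idea familiar from \citet{kimvu2000}. The suppression of density fluctuations that we need is a form of hyperuniformity \citep{torquato2003}.

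\section{Preliminaries}\label{sec:prelim}

The reach $\tau_M$ is the largest $r$ such that every point at distance less than $r$ from $M$ has a unique nearest point in $M$. We use two standard facts about it. By \citet[Theorem 4.18]{federer1959},
\begin{equation}\label{eq:federer}
\tau_M=\inf_{p\ne q\in M}\frac{|q-p|^2}{2\dist(q-p,T_pM)},
\end{equation}
and by \citet[Lemma 3]{boissonnat2019},
\begin{equation}\label{eq:distortion}
d_M(p,q)\le2\tau_M\arcsin\frac{|p-q|}{2\tau_M}\le\frac\pi2|p-q|\qquad\text{if }|p-q|<2\tau_M .
\end{equation}

\begin{definition}\label{def:regular}
A $C^\beta$ manifold $M\subset\rr^D$ is \emph{regular} if every $p\in M$ has a neighborhood in $M$ that is the image of the open unit ball of $T_pM$ under a map
\begin{equation*}
\phi_p(u)=p+u+g_p(u),
\end{equation*}
where $g_p$ takes values in $(T_pM)^\perp$, $g_p(0)=0$, $Dg_p(0)=0$, and $\|D^ig_p\|\le1$ in operator norm for $2\le i\le\beta$.

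For $\tau\in[0,1]$, let $\cM_k(V,\tau)$ be the set of regular $k$-dimensional manifolds with $\vol M\le V$ and $\tau_M\ge\tau$. Let $\cP_k(V,\tau)$ be the set of probability measures on such manifolds whose density with respect to the uniform measure takes values in $[w,W]$.
\end{definition}

The image of $\phi_p$ need not contain all points of $M$ that are near $p$ in $\rr^D$, so regularity places no lower bound on the reach, and $\tau=0$ means that none is assumed. A manifold that is smooth at some other scale $\ell$ is covered by rescaling, which replaces the volume by $\vol M/\ell^k$ and the reach by $\tau_M/\ell$.

\begin{lemma}\label{lem:geometry}
Let $\pp\in\cP_k(V,\tau)$ have support $M$, and let $p\in M$.
\begin{enumerate}[(a)]
\item For $r\le1$, we have $B^M(p,r)\subset\phi_p(\{|u|<r\})$ and $\vol B^M(p,r)\asymp r^k$, and $M$ is covered by $C\vol(M)r^{-k}$ geodesic balls of radius $r$.
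\item For all $x\in\rr^D$ and $r>0$, we have $\pp(B(x,r))\le Cr^k$.
\item For $r\le\tau/2$, we have $M\cap B(p,r)\subset B^M(p,2r)$ and $\pp(B(p,r))\asymp r^k/\vol M$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:geometry}. Part (b) is the reason that the reach can be dispensed with. A small ball may meet a great many patches, but it contains only an $O(r^k)$ fraction of each. Bottlenecks can therefore make a manifold look higher dimensional than it is, but they cannot produce the concentration of mass that is typical of a lower dimension.

\section{Dimension Estimation}\label{sec:estim}

Let $n^*=n^*(V,\tau)$ be the least $n$ such that, for every $D$, some test based on $n$ independent samples from $\pp$ decides between $\pp\in\cP_d(V,\tau)$ and $\pp\in\cP_{d+m}(V,\tau)$ with probability of error at most $1/10$ for every such $\pp$. Define the \emph{effective reach}
\begin{equation*}
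\delta=\tau\vee V^{-\frac1m}.
\end{equation*}
The second term is the spacing at which $V$ sheets of dimension $d$ fill a unit cube of dimension $d+m$.

\begin{theorem}\label{thm:main}
Let $\tau\in[0,1]$.
\begin{enumerate}[(a)]
\item For all $V\ge2$,
\begin{equation*}
n^*\le C\min\left\{V^{\frac12}\delta^{-\frac d2},\;V\delta^{-\frac d\beta}\log V\right\}.
\end{equation*}
\item Suppose that $\beta m<d$. For every $\eta>0$ there are constants $c_\eta,V_\eta>0$ such that for all $V\ge V_\eta$,
\begin{equation*}
n^*\ge c_\eta\min\left\{V^{\frac12}\delta^{-\frac d2},\;V\delta^{-\frac d\beta+\eta}\right\}.
\end{equation*}
This bound holds already for $D=2(d+m)$.
\end{enumerate}
\end{theorem}

The two sides differ by a constant factor whenever the first term attains the minimum in (b), and by a factor $V^{o(1)}$ in general. We record what this says about exact recovery.

\begin{corollary}\label{cor:exact}
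Let $2\le\beta<d$ and let $V$ be large. The number of samples needed to determine the dimension of every $\pp\in\bigcup_{k\le d+1}\cP_k(V,\tau)$ with probability $9/10$ is
\begin{equation*}
\asymp\min\left\{\sqrt{V\tau^{-d}},\,V^{\frac{d+1}2}\right\}\quad\text{if }\beta=2,\qquad\qquad V^{1+\frac d\beta+o(1)}\quad\text{if }\beta\ge3\text{ and }\tau\le\frac1V.
\end{equation*}
Raising the probability to $1-\rho$ costs at most a factor $C\log(2/\rho)$.
\end{corollary}
\begin{proof}
For each pair $k<k'\le d+1$, take the majority vote of $C\log(2/\rho)$ independent copies of the test of $k$ against $k'$, and output the dimension that wins all of its comparisons. The bound in Theorem \ref{thm:main}(a) is largest for the pair $(d,d+1)$, and (b) applies to that pair. If $\beta=2$ and $\eta=1/2$, the first term attains the minimum in (b), because $V\delta\ge1$. If $\beta\ge3$, then $1+d/\beta\le(d+1)/2$.
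\end{proof}

Part (a) of the theorem follows from three tests, which are analyzed in Appendix \ref{app:upper}. The first is the classical comparison of pair counts at two scales. Let $N(r)$ be the number of pairs $i<j$ with $|X_i-X_j|\le r$.

\begin{proposition}\label{prop:count}
Let $\tau>0$. For suitable constants $\theta$ and $A$, the test that outputs $d$ exactly when $N(\tau/2)\ge A$ and $N(\theta\tau/2)\ge\theta^{d+1/2}N(\tau/2)$ has error at most $1/10$ if $n\ge C\sqrt{V\tau^{-d}}$.
\end{proposition}

If pairs are counted by geodesic distance, the same proof applies with $\tau$ replaced by $1$. This gives the oracle bound $O(\sqrt V)$ quoted in the introduction. The second test uses neither $\tau$ nor $V$.

\begin{proposition}\label{prop:pair}
For a suitable constant $c_0$, the test that outputs $d$ exactly when
\begin{equation*}
\min_{i<j}|X_i-X_j|\le c_0n^{-\frac2{d+m}}
\end{equation*}
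has error at most $1/10$ if $n\ge CV^{\frac12+\frac d{2m}}$.
\end{proposition}

Together these two propositions give the first term in Theorem \ref{thm:main}(a). The third test gives the second term.

\begin{proposition}\label{prop:fit}
For a suitable constant $c_1$, the test that outputs $d$ exactly when some $M\in\cM_d(V,\tau)$ is at distance less than $c_1\delta$ from every sample point has error at most $1/10$ if $n\ge CV\delta^{-d/\beta}\log V$. If $\tau\le V^{-1/m}$, the same guarantee is attained by a test that runs in time polynomial in $n$ and $D$.
\end{proposition}

The degree of the polynomial depends on $d$ and $\beta$. Neither of the last two tests attempts to learn the intrinsic metric.

\section{Lower Bounds}\label{sec:lower}

We now describe the construction behind Theorem \ref{thm:main}(b). Assume that $\beta m<d$. Fix $\eta\in(0,1)$ such that
\begin{equation}\label{eq:eta}
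(\beta+\eta)m<d\qquad\text{and}\qquad\kappa:=2d+2\beta m-(\beta+\eta)(d+m)\ne0 .
\end{equation}
All sufficiently small $\eta$ qualify. In this section and in Appendices \ref{app:lemmas} and \ref{app:lower}, constants may also depend on $\eta$. The construction has two parameters, on which constants do not depend: an integer $R\ge1$, and a spacing $\sigma$ such that $1/\sigma$ is an integer. In the end we will take $\sigma\asymp\delta$ and $R^d\asymp V\delta^m$.

\subsection{A Random Manifold}

Write points of $\rr^{d+m}$ as $(x,y)$ with $x\in\rr^d$ and $y\in\rr^m$. Let $\T$ be the quotient of $\rr^{d+m}$ by the lattice generated by
\begin{equation*}
(10Re_i,\sigma e_i)\text{ and }(0,10e_i)\text{ for }i\le m,\qquad(10Re_i,0)\text{ for }m<i\le d.
\end{equation*}
The planes $\{y=b\}$, $b\in\sigma\zz^m$, all project to the same connected $d$-dimensional torus $M_0\subset\T$. Locally $M_0$ is a stack of sheets at spacing $\sigma$, and its volume is $\sigma^{-m}\vol\T\asymp R^d\sigma^{-m}$.

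We deform $M_0$ at levels $j=0,1,2,\dots$. The width, amplitude and height of level $j$ are
\begin{equation*}
r_j=2^{-j},\qquad\epsilon_j=r_j^{\beta+\eta},\qquad h_j=r_j^\beta\vee h,\qquad\text{where }h=\sigma^{1-\eta}.
\end{equation*}
Let $|(x,y)|_j=(|x|/r_j)\vee(|y|/h_j)$, and write $|p-p'|_j$ for the induced distance on $\T$. These distances increase with $j$. Let $\cQ_j$ be a maximal $1$-separated subset of $\T$ for $|\cdot|_j$. We call its elements the \emph{centers} of level $j$, and we regard centers of different levels as distinct.

Fix a smooth function $\chi$ on $\rr^{d+m}$ that equals $1$ on $\{|\cdot|_0\le1\}$ and is supported in $\{|\cdot|_0<2\}$. To each center $q$ attach a random affine map $\xi_q:\rr^{d+m}\to\rr^m$. All coefficients of all these maps are independent, with a fixed smooth density supported in $[-1,1]$. For a small constant $a>0$, set
\begin{equation*}
\psi_j(x,y)=a\epsilon_j\sum_{q\in\cQ_j}(\chi\xi_q)\left(\frac{x-x_q}{r_j},\frac{y-y_q}{h_j}\right),\qquad T_j(x,y)=(x,y+\psi_j(x,y)).
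\end{equation*}
Only boundedly many terms of the sum are nonzero at any point. Finally, let
\begin{equation*}
T_{<j}=T_{j-1}\circ\dots\circ T_0,\qquad T_{\ge j}=\lim_{k\to\infty}T_k\circ\dots\circ T_j,\qquad T=T_{\ge0},\qquad M_\xi=T^{-1}(M_0).
\end{equation*}
The levels are composed rather than added. This keeps the thin boxes of each level aligned with the sheets, which is what makes the sheets smooth.

\begin{lemma}\label{lem:deform}
If $a$ is small enough, the following hold for all values of the coefficients, with constants independent of $a$. All maps are lifted to $\rr^{d+m}$.
\begin{enumerate}[(a)]
\item Let $(x,y)\mapsto(x,S_x(y))$ be $T_k\circ\dots\circ T_j$ or $T_{\ge j}$. Then $|S_x(y)-y|\le h_j$ and $\|DS_x-I\|\le Ca\le1/2$. Moreover, $\|D^iS_x\|+\|D^iS_x^{-1}\|\le C_ih^{1-i}$ for every $i\ge1$.
\item The map $T^{-1}$ sends each plane $\{y=b\}$ to the graph of a $C^\beta$ function $u_b$ with $\|D^iu_b\|\le Ca$ for $1\le i\le\beta$.
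\end{enumerate}
\end{lemma}

Write $T(x,y)=(x,S_x(y))$. We equip $M_\xi$ with the measure $\mu_\xi$ that is given on the graph of $u_b$ by $\sigma^m\det DS_x^{-1}(b)\,dx$. Let $\Pi(\mu)$ denote the law of a Poisson process with intensity measure $\mu$. The following proposition is the core of the lower bound.

\begin{proposition}\label{prop:hidden}
There are constants $\sigma_0,c>0$, and $C_0$ depending only on $d,m,\beta$, with the following property. If $\sigma\le\sigma_0$ and
\begin{equation}\label{eq:nu}
\nu\le c\min\left\{R^{-\frac d2}\sigma^{-\frac{d+m}2},\;\sigma^{-m-\frac d\beta+C_0\eta}\right\},
\end{equation}
then there is a function $f_0$ on $\T$ with $|f_0-1|\le C\sigma$ and $\TV\big(\ee\,\Pi(\nu\mu_\xi),\,\Pi(\nu f_0)\big)\le1/2$.
\end{proposition}

\subsection{Correlations and Concentration}

To prove Proposition \ref{prop:hidden}, we thicken the sheets. Let $\varphi\ge0$ be a smooth $\sigma\zz^m$-periodic function of $y$ with mean one, regarded as a function on $\T$, and let
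\begin{equation*}
f=\varphi\circ T .
\end{equation*}
None of our constants depends on $\varphi$, so we can later let $\varphi$ concentrate on $\sigma\zz^m$. Let $\F_j$ be the $\sigma$-field generated by the levels below $j$, and define
\begin{equation*}
\omega(\ell)=\min\left\{(\sigma/\ell)^m,\;(\sigma/\ell)^{d+m+1}\right\},\qquad t_j=\sigma/\epsilon_j .
\end{equation*}

\begin{lemma}\label{lem:correlation}
Let $z\ne z'\in\T$, and put $p=T_{<j}(z)$ and $p'=T_{<j}(z')$. Then
\begin{align}
\big|\ee[f(z)-1\mid\F_j]\big|&\le C\,\omega(\epsilon_j),\label{eq:onepoint}\\
\big|\ee[(f(z)-1)(f(z')-1)\mid\F_j]\big|&\le C\,(1\vee t_j)^m\,\omega\big(\epsilon_j(1\wedge|p-p'|_j)\big).\label{eq:twopoint}
\end{align}
\end{lemma}

For $j=0$, the lemma says that correlations decay rapidly beyond distance $\sigma$ in every direction, although each realization consists of sheets of macroscopic extent. The rapid decay is due to the floor $h\gg\sigma$ on the heights: adjacent sheets move together, so the stack stays evenly spaced. For $j>0$, the lemma bounds what an observer would gain from knowing the first $j$ levels.

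Pair correlations control only a variance, and the second moment method calls for an exponential moment. The next lemma closes this gap.

\begin{lemma}\label{lem:martingale}
Let $Z$ be a bounded function of independent variables $\xi_1,\dots,\xi_K$. Let $\ee_s$ be conditional expectation given $\xi_1,\dots,\xi_s$, and let $\Delta_s=\ee_sZ-\ee_{s-1}Z$ and $v_s=\ee_{s-1}\Delta_s^2$. Suppose that there are numbers $b_s\in[0,1/12]$ and a relation $s\to u$, which holds only when $s<u$, such that for all $s$ and $u$:
\begin{enumerate}[(i)]
\item $|\Delta_s|\le1$;
\item $v_u$ does not depend on $\xi_s$ unless $s\to u$;
\item $\ee_s\sum_{u:\,s\to u}v_u\le b_s$;
\item $\sum_{s:\,s\to u}b_s\le1/12$.
\end{enumerate}
Then $\ee\,e^{Z-\ee Z}\le e^{4\Var Z}$.
\end{lemma}

Lemmas \ref{lem:deform}, \ref{lem:correlation} and \ref{lem:martingale} are proved in Appendix \ref{app:lemmas}, and they are combined in Appendix \ref{app:lower}. The two terms of Theorem \ref{thm:main}(b) arise separately there. The first is the requirement that $\Var Z$ be small, and the second comes from hypothesis (iv). The assumption $\beta m<d$ makes the contributions of the finest levels summable. Without it, the second moment would have to be truncated, and we leave open whether Theorem \ref{thm:main}(a) remains sharp.

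\appendix

\section{Proofs from Section \ref{sec:prelim}}\label{app:geometry}

\begin{proof}[Proof of Lemma \ref{lem:geometry}]
We have $\|Dg_p\|\le1$ on the unit ball. Hence $\phi_p$ expands lengths by a factor between $1$ and $\sqrt2$, and $|\phi_p(u)-\phi_p(u')|\ge|u-u'|$. For $r'<1$, a curve in $M$ that starts at $p$ and leaves $\phi_p(\{|u|<r'\})$ must cross $\phi_p(\{|u|=r'\})$, so it has length at least $r'$. Therefore
\begin{equation*}
\phi_p(\{|u|<r/\sqrt2\})\subset B^M(p,r)\subset\phi_p(\{|u|<r\})\qquad(r\le1),
\end{equation*}
which gives the volume estimate. The geodesic balls of radius $r/2$ around a maximal $r$-separated set are disjoint, and those of radius $r$ cover $M$. This proves (a).

By (a), $M$ is covered by the images of $C\vol M$ maps $\phi_p$. The preimage of $B(x,r)$ under each of them has diameter at most $2r$. Thus $\vol(M\cap B(x,r))\le C\vol(M)r^k$, and (b) follows from the upper bound on the density. Part (c) follows from \eqref{eq:distortion}, (a), and the two bounds on the density.
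\end{proof}

\section{Proofs of the Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Proposition \ref{prop:count}]
Let $k$ be the true dimension, $r_0=\tau/2$ and $e(r)=\ee N(r)$. By Lemma \ref{lem:geometry}(c), for $r\le r_0$,
\begin{equation*}
e(r)\asymp\frac{n^2r^k}{\vol M},\qquad\Var N(r)\le e(r)+n^3\sup_{p\in M}\pp(B(p,r))^2\le e(r)+\frac{Ce(r)^2}n .
\end{equation*}
By Chebyshev's inequality there is a constant $A_0$ such that, if $n\ge A_0$ and $e(r)\ge A_0$, then $e(r)/2\le N(r)\le2e(r)$ with probability at least $0.98$. Let $A=100A_0$.

If $k=d$, the sample size ensures that $e(\theta r_0)\ge2A$, and we have $e(\theta r_0)\ge c\theta^de(r_0)$. For small $\theta$ the test outputs $d$ with probability at least $0.96$.

Now let $k=d+m$. If $e(r_0)<A_0$, then $N(r_0)<A$ with probability at least $0.99$, by Markov's inequality. Otherwise, with probability at least $0.97$, we have
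\begin{equation*}
N(\theta r_0)\le100e(\theta r_0)\le C\theta^{d+1}e(r_0)\le2C\theta^{d+1}N(r_0).
\end{equation*}
For small $\theta$ the test then outputs $d+m$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pair}]
Let $r=c_0n^{-2/(d+m)}$. In dimension $d+m$, Lemma \ref{lem:geometry}(b) shows that the probability of a pair within distance $r$ is at most $Cn^2r^{d+m}\le1/10$, if $c_0$ is small. In dimension $d$, Lemma \ref{lem:geometry}(a) partitions $M$ into $L\le CVr^{-d}$ sets of diameter at most $r$. The probability that the $n$ points fall in distinct sets is largest when the sets have equal mass, by Maclaurin's inequality. It is therefore at most
\begin{equation*}
\exp\left(-\frac{n(n-1)}{2L}\right)\le\exp\left(-\frac{c\,n^{2m/(d+m)}}V\right)\le\frac1{10}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fit}]
The test never errs in dimension $d$. Let $\pp\in\cP_{d+m}(V,\tau)$ have support $M'$, and put $\epsilon=\theta\delta$ for a small constant $\theta\le1/20$.

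\emph{Step 1: $\pp(M^\epsilon)\le C\theta^m\le1/2$ for every $M\in\cM_d(V,\tau)$.} If $\delta=V^{-1/m}$, then $M^\epsilon$ is covered by $CV\epsilon^{-d}$ balls of radius $2\epsilon$, and each has mass at most $C\epsilon^{d+m}$ by Lemma \ref{lem:geometry}(b).

If $\delta=\tau$, cover $M'$ by $C\vol(M')\tau^{-d-m}$ balls $B$ of radius $\tau/20$. Each set $M\cap B^\epsilon$ has diameter at most $\tau/5$. By parts (a) and (c) of the lemma it lies in some $\phi_p(\{|u|<\tau\})$, and so $M^\epsilon\cap B$ is covered by $C\theta^{-d}$ balls of radius $2\epsilon$. By part (c) applied to $M'$, each has mass at most $C\epsilon^{d+m}/\vol M'$. Multiplying these three bounds gives the claim.

\emph{Step 2: compression.} Let $t=c_1\delta$ and $s=t^{1/\beta}$. Fix a $t$-net $\Gamma$ of $\{u\in\rr^d:|u|<s\}$ with $|\Gamma|\le C(s/t)^d$. Let $v(u)\in\rr^J$ be the vector of all monomials in $u$ of degree less than $\beta$. A \emph{description} is a list of at most $J$ pairs $(i_l,u_l)\in\{1,\dots,n\}\times\Gamma$ such that the $v(u_l)$ are linearly independent. It defines the set
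\begin{equation*}
S=\Big\{\sum_l\lambda_lX_{i_l}:\ \max_l|\lambda_l|\le1\text{ and }\sum_l\lambda_lv(u_l)\in v(\Gamma)\Big\},
\end{equation*}
which has at most $|\Gamma|$ points and depends only on the sample points that the description names. There are at most $(1+n|\Gamma|)^J$ descriptions.

Suppose that $M\in\cM_d(V,\tau)$ is within $t$ of every sample point. Cover $M$ by at most $L=\lceil CVs^{-d}\rceil$ patches $\phi(\{|u|<s\})$, where $\phi=\phi_p$ and $T_pM$ is identified with $\rr^d$. Assign each sample point to a patch within distance $t$ of it. For each $X_i$ assigned to a given patch, choose $\widetilde u_i\in\Gamma$ with $|X_i-\phi(\widetilde u_i)|\le3t$. Among the vectors $v(\widetilde u_i)$, choose a basis of their span whose parallelepiped has maximal volume. This gives a description, and by Cramer's rule every $v(\widetilde u_i)$ is a combination of the basis with coefficients in $[-1,1]$.

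On the patch, $\phi$ is within $s^\beta=t$ of its Taylor polynomial of degree $\beta-1$, which is a linear function of $v(u)$. Hence, if $u\in\Gamma$ and $v(u)=\sum_l\lambda_lv(u_l)$ with $|\lambda_l|\le1$, then
\begin{equation*}
\Big|\phi(u)-\sum_l\lambda_lX_{i_l}\Big|\le(1+4J)t .
\end{equation*}
Choose $c_1$ so that $(4+4J)t=\epsilon/2$. Then $S^{\epsilon/2}$ contains all sample points assigned to the patch, and $S^{\epsilon/2}\subset M^\epsilon$.

\emph{Step 3: union bound.} By the first two steps, if the test outputs $d$, then there are $L$ descriptions whose sets $S^{\epsilon/2}$ have a union that contains the sample and has mass at most $1/2$. For fixed descriptions, condition on the at most $JL$ points that they name. The other points are independent of the union, so the probability of error is at most
\begin{equation*}
(1+n|\Gamma|)^{JL}\,2^{JL-n}.
\end{equation*}
Since $\delta\ge1/V$, both $L$ and $|\Gamma|$ are polynomial in $V$. The bound is below $1/10$ once $n\ge CL\log V$, and $L\asymp V\delta^{-d/\beta}$.

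\emph{Step 4: polynomial time.} Let $\delta=V^{-1/m}$. Enumerate the single descriptions, and output $d$ if some $S^{\epsilon/2}$ contains at least $n/L$ sample points. In dimension $d$ this always happens, by Step 2. In dimension $d+m$, every description satisfies
\begin{equation*}
\pp(S^{\epsilon/2})\le C|\Gamma|\epsilon^{d+m}\le C\theta^m/L\le1/(20L)
\end{equation*}
for small $\theta$. If $n/L\ge2J$, a binomial tail bound for the unnamed points shows that the probability of error is at most $(1+n|\Gamma|)^J2^{-n/(2L)}$. This is again below $1/10$ once $n\ge CL\log V$.
\end{proof}

\section{Proofs of the Lemmas from Section \ref{sec:lower}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:deform}]
(a) The total displacement is at most $Ca\sum_{k\ge j}\epsilon_k\le h_j$. Since $\epsilon_k/h_k\le2^{-\eta k}$ and $h_k\ge h$,
\begin{equation*}
\|\partial_y^i\psi_k\|\le C_ia\epsilon_kh_k^{-i}\le C_ia2^{-\eta k}h^{1-i}\qquad(i\ge1).
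\end{equation*}
Fix $x$, measure $y$ in units of $h$, and let $G_k$ be the composition of levels $j$ through $k$. By the chain rule,
\begin{equation*}
\|D^iG_k-D^iG_{k-1}\|\le C_ia2^{-\eta k}\big(\|D^iG_{k-1}\|+P_i\big),
\end{equation*}
where $P_1=0$ and $P_i$ is a polynomial in the norms of the derivatives of $G_{k-1}$ of orders $1,\dots,i-1$. By induction on $i$, all derivatives stay bounded and converge uniformly, and $\|DG_k-I\|\le Ca$. The bounds on the inverse follow from the inverse function theorem.

(b) In the variables $(x/r_j,y/h_j)$, the map $T_j$ differs from the identity by at most $Ca\epsilon_j/h_j$ in $C^{\beta+1}$, and hence so does its inverse. Thus $T_j^{-1}(x,y)=(x,y+\widetilde\psi_j(x,y))$, where $\widetilde\psi_j$ has $C^{\beta+1}$ norm at most $Ca\epsilon_j$ as a function of these variables.

Fix $k$. The image of $\{y=b\}$ under $T_j^{-1}\circ\dots\circ T_k^{-1}$ is the graph of the function $u^{(j)}$ defined by
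\begin{equation*}
u^{(k+1)}\equiv b,\qquad u^{(j)}(x)=u^{(j+1)}(x)+\widetilde\psi_j\big(x,u^{(j+1)}(x)\big).
\end{equation*}
For $i=1,\dots,\beta$ let $[u]_i=\sup\|D^iu\|$, and for $i=\beta+\eta/2$ let $[u]_i$ be the $(\eta/2)$-H\"older seminorm of $D^\beta u$. We show by downward induction on $j$ that $[u^{(j)}]_i\le C'ar_j^{\beta+\eta-i}$ for all these $i$.

If this holds for $j+1$, then $r_j^i[u^{(j+1)}]_i/h_j\le C'a\le1$ for small $a$. The chain rule in the rescaled variables then gives $[u^{(j)}-u^{(j+1)}]_i\le Ca\epsilon_jr_j^{-i}$, with $C$ independent of $C'$. The induction closes if $2^{-\eta/2}C'+C\le C'$. The resulting bounds on $u^{(0)}$ are uniform in $k$, so they pass to the limit by the Arzel\`a--Ascoli theorem.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:correlation}]
Let $g=\varphi\circ T_{\ge k}$ for some $k$. We begin with two deterministic estimates. Since $\varphi$ has mean one on each period, Lemma \ref{lem:deform}(a) gives
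\begin{equation}\label{eq:slice}
\int_{B(y,\ell)}g(x,y')\,dy'\le C(\ell\vee\sigma)^m\qquad\text{for all }x,y\text{ and }\ell>0.
\end{equation}
Next, let $\zeta$ be a smooth function on $\rr^m$ supported in a ball $B(0,C)$, with $\|D^i\zeta\|\le C_i$ for all $i\ge0$. We claim that for $0<\ell\le1$,
\begin{equation}\label{eq:stealth}
\left|\int\zeta(v)\big(g(x,y+\ell v)-1\big)\,dv\right|\le C\omega(\ell).
\end{equation}
For $\ell\le\sigma$ this follows from \eqref{eq:slice}. For $\ell>\sigma$, write $T_{\ge k}(x,y)=(x,S_x(y))$ and substitute $u=S_x(y+\ell v)$. The integral becomes $\int\widetilde\zeta(u)(\varphi(u)-1)\,du$, where $\|D^i\widetilde\zeta\|_{L^1}\le C_i(\ell\wedge h)^{-i}$ by Lemma \ref{lem:deform}(a). The Fourier series of $\varphi-1$ has frequencies in $\sigma^{-1}\zz^m\setminus\{0\}$, and its coefficients have modulus at most one because $\varphi\ge0$. Integrating by parts $i>m$ times bounds the integral by
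\begin{equation*}
C_i\left(\frac\sigma{\ell\wedge h}\right)^i\le C_i\left(\frac\sigma\ell\right)^{\eta i},
\end{equation*}
where we used $\sigma/h=\sigma^\eta\le(\sigma/\ell)^\eta$. Taking $i\ge(d+m+1)/\eta$ proves \eqref{eq:stealth}. We also note that $\omega$ changes by a bounded factor when its argument does.

Now condition on all levels other than $j$, and let $g=\varphi\circ T_{\ge j+1}$. This is a fixed function, and $f(z)=g(T_jp)$ and $f(z')=g(T_jp')$. Choose $q,q'\in\cQ_j$ with $|p-q|_j\le1$ and $|p'-q'|_j\le1$. The constant term $v\in\rr^m$ of $\xi_q$ shifts the $y$-coordinate of $T_jp$ by $a\epsilon_jv$. Integrating over $v$ and applying \eqref{eq:stealth} proves \eqref{eq:onepoint}.

For \eqref{eq:twopoint}, we move $T_jp'$ while holding $T_jp$ fixed. Define a scalar affine function $\lambda$ of the rescaled coordinates around $q'$ as follows. If $|p-q'|_j\ge2$, let $\lambda\equiv1$. Otherwise let $\lambda$ vanish at $p$, have gradient pointing from $p$ to $p'$ in these coordinates, and have a coefficient vector of norm one. In both cases $\chi\lambda$ vanishes at $p$, and its value at $p'$ is $\lambda(p')\asymp1\wedge|p-p'|_j$.

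Decompose the coefficients of $\xi_{q'}$ orthogonally as $\xi_{q'}=\xi^\perp+\lambda v$, with $v\in\rr^m$. Then $T_jp$ does not depend on $v$, and $v$ shifts the $y$-coordinate of $T_jp'$ by $a\epsilon_j\lambda(p')v$. For fixed $\xi^\perp$, the joint density of the coefficients of $\xi_{q'}$ is a function $\zeta(v)$ of the kind allowed in \eqref{eq:stealth}, and it vanishes unless $|\xi^\perp|\le C$. Integrating over $v$ first, we bound the left side of \eqref{eq:twopoint} by
\begin{equation*}
C\,\omega\big(\epsilon_j(1\wedge|p-p'|_j)\big)\;\ee^*\big[g(T_jp)+1\big].
\end{equation*}
Here $\ee^*$ means that the coefficients of $\xi_{q'}$ are now uniform on a fixed large cube, and all others keep their law. Under $\ee^*$, the constant term of $\xi_q$ is independent of the remaining coefficients, and it has a bounded density with bounded support, whether or not $q=q'$. Integrating over it and using \eqref{eq:slice} gives $\ee^*g(T_jp)\le C(1\vee t_j)^m$.
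\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:martingale}]
For $0\le s<u$, let
\begin{equation*}
c_{s,u}=2\prod_{s'>s:\ s'\to u}(1+8b_{s'}),\qquad H_s=\ee_sZ+\sum_{u>s}c_{s,u}\,\ee_sv_u .
\end{equation*}
By (iv), $c_{s,u}\le2e^{2/3}\le4$. Thus $H_0\le\ee Z+4\Var Z$, while $H_K=Z$. It suffices to show that $e^{H_s}$ is a supermartingale.

Let $Y=\sum_{u:\,s\to u}c_{s,u}\ee_sv_u$, so that $0\le Y\le4b_s$ by (iii). For the remaining $u>s$, we have $c_{s-1,u}=c_{s,u}$, and $\ee_sv_u=\ee_{s-1}v_u$ by (ii) and independence. Therefore
\begin{equation*}
H_s-H_{s-1}=\Delta_s+Y-2v_s-(1+8b_s)\ee_{s-1}Y .
\end{equation*}
We have $\Delta_s+Y\le4/3$, and $e^x\le1+x+x^2$ for $x\le4/3$. Hence
\begin{equation*}
\ee_{s-1}e^{\Delta_s+Y}\le1+\ee_{s-1}Y+2v_s+2\ee_{s-1}Y^2\le\exp\big(2v_s+(1+8b_s)\ee_{s-1}Y\big),
\end{equation*}
as required.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

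\begin{proof}[Proof of Proposition \ref{prop:hidden}]
\emph{Step 1: reduction to an exponential moment.} Let $\bar f=\ee f$. By \eqref{eq:onepoint} with $j=0$, we have $|\bar f-1|\le C\sigma\le1/2$ if $\sigma_0$ is small. Let $f'$ be an independent copy of $f$. The formula for Poisson likelihood ratios gives
\begin{equation}\label{eq:chi}
1+\chi^2\big(\ee\,\Pi(\nu f)\,\|\,\Pi(\nu\bar f)\big)=\ee\exp\left(\nu\int_\T\frac{(f-\bar f)(f'-\bar f)}{\bar f}\right).
\end{equation}
Fix $f'$, and put $F=(f'-\bar f)/\bar f$ and $Z=\nu\int fF$. The exponent in \eqref{eq:chi} is $Z-\ee Z$. We will show that $\ee e^{Z-\ee Z}\le2$ for every value of $f'$.

We use only one property of $F$. By Lemma \ref{lem:deform}(a), the set $\{z:|T_{<j}z-p|_j\le\rho\}$ has its $x$-coordinates in a ball of radius $\rho r_j$, and for each $x$ its $y$-coordinates lie in a ball of radius $2\rho h_j$. Since $|F|\le2f'+1$, \eqref{eq:slice} gives
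\begin{equation}\label{eq:mass}
\int_{\{z:\,|T_{<j}z-p|_j\le\rho\}}|F|\le C(\rho r_j)^d(\rho h_j\vee\sigma)^m\qquad\text{for all }p\in\T\text{ and }\rho>0.
\end{equation}

\emph{Step 2: local second moments.} Define
\begin{equation*}
B_j=\nu^2r_j^{2d}h_j^{2m}\min\big\{t_j^{d+m},\,t_j^{2m}\big\},
\end{equation*}
and note that $B_{j+1}\asymp B_j$. Let $U\subset\T$ be an $\F_j$-measurable set such that $T_{<j}(U)$ has $|\cdot|_j$-diameter at most a constant. We claim that
\begin{equation}\label{eq:local}
\ee\left[\Big(\nu\int_U(f-1)F\Big)^2\;\Big|\;\F_j\right]\le CB_j .
\end{equation}
Expand the square as a double integral and apply \eqref{eq:twopoint}. Split the inner integral according to the dyadic size $\rho\le C$ of $|p-p'|_j$, and apply \eqref{eq:mass} to both integrals. Since $h_j\ge\sigma$, the left side of \eqref{eq:local} is at most
\begin{equation*}
C\nu^2r_j^{2d}h_j^{2m}\,(1\vee t_j)^m\sum_\rho\omega(\epsilon_j\rho)\,\rho^d\Big(\rho\vee\frac\sigma{h_j}\Big)^m .
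\end{equation*}
Suppose that $t_j\le1$. As $\sigma/h_j\le t_j$, the summand is at most $t_j^{2m}\rho^{d-m}$ for $\rho\le t_j$, and at most $t_j^{d+m+1}/\rho$ for $\rho>t_j$. Since $d>m$, the sum is at most $Ct_j^{d+m}$. If $t_j>1$, the summand is at most $Ct_j^m\rho^{d-m}$, and the sum is at most $Ct_j^m$. This proves \eqref{eq:local} in both cases.

\emph{Step 3: the martingale.} Order the centers by level, and arbitrarily within each level. Reveal the maps $\xi_q$ in this order. Let $\Delta_q$ and $\Delta_qf(z)$ be the resulting martingale increments of $Z$ and of $f(z)$, so that $\Delta_q=\nu\int\Delta_qf\cdot F$. If $q$ has level $j$, write $q\to q'$ when $q'$ comes after $q$ and $|q-q'|_j\le5$. We check the hypotheses of Lemma \ref{lem:martingale}.

(i) Let $q$ have level $j$. Given $\F_j$, the value $f(z)$ does not depend on $\xi_q$ unless
\begin{equation}\label{eq:support}
|T_{<j}z-q|_j<2 .
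\end{equation}
So $\Delta_qf$ vanishes outside this set. By \eqref{eq:onepoint} at level $j+1$ and the tower property, $|\Delta_qf|\le C\omega(\epsilon_j)$. With \eqref{eq:mass}, this gives
\begin{equation}\label{eq:increment}
|\Delta_q|\le C\nu r_j^dh_j^m\omega(\epsilon_j)\le C\sqrt{B_j}.
\end{equation}

(ii) Let $q'$, of level $j'\ge j$, come after $q$, and suppose that $|q-q'|_j>5$. If \eqref{eq:support} fails, then $\Delta_{q'}f(z)$ does not depend on $\xi_q$. If it holds, then $|T_{<j'}z-q|_j<3$ for every value of $\xi_q$, by Lemma \ref{lem:deform}(a). In that case $|T_{<j'}z-q'|_{j'}\ge|T_{<j'}z-q'|_j>2$, and $\Delta_{q'}f(z)=0$. Thus $\Delta_{q'}$ does not depend on $\xi_q$, and neither does $v_{q'}$.

(iii) Only boundedly many $q'$ of level $j$ satisfy $q\to q'$, and by \eqref{eq:increment} they contribute at most $CB_j$. If $q\to q'$ and $q'$ has a higher level, then by \eqref{eq:support} and Lemma \ref{lem:deform}(a), the function $\Delta_{q'}f$ vanishes outside
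\begin{equation*}
U=\{z:|T_{<j+1}z-q|_j\le8\}.
\end{equation*}
This set is $\F_{j+1}$-measurable, so each such $\Delta_{q'}$ is also a martingale increment of $\nu\int_U(f-1)F$. By orthogonality and \eqref{eq:local} at level $j+1$, the sum of their squares has conditional expectation at most $CB_{j+1}$ given $\F_{j+1}$. Hence (iii) holds with $b_q=CB_j$.

(iv) For a given $q'$, each level contains boundedly many $q$ with $q\to q'$. Hence $\sum_{q:\,q\to q'}b_q\le C\sum_jB_j$.

All hypotheses therefore hold if $\sum_jB_j$ is below a small constant. Moreover, every center $q'$ of positive level satisfies $q\to q'$ for some $q\in\cQ_0$. So (iii) and \eqref{eq:increment} give
\begin{equation*}
\Var Z\le C|\cQ_0|B_0\le C\nu^2R^d\sigma^{d+m}.
\end{equation*}
Apply Lemma \ref{lem:martingale} to $\ee[Z\mid\F_k]$ and let $k\to\infty$, which is permitted because $Z$ is bounded. We obtain
\begin{equation}\label{eq:mgf}
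\ee e^{Z-\ee Z}\le\exp\big(C\nu^2R^d\sigma^{d+m}\big)\qquad\text{provided that }\sum_jB_j\le c .
\end{equation}

\emph{Step 4: summing over levels.} If $r_j^\beta\ge h$, then $B_j\le\nu^2\sigma^{d+m}r_j^\kappa$, with $\kappa$ as in \eqref{eq:eta}. If $r_j^\beta<h$, then $B_j\le\nu^2(h\sigma)^{2m}r_j^{2(d-(\beta+\eta)m)}$. By \eqref{eq:eta}, the first bound is a nonconstant geometric sequence, and the second is a decreasing one. Therefore
\begin{equation*}
\sum_jB_j\le C\nu^2\Big(\sigma^{d+m}+\sigma^{d+m}h^{\frac\kappa\beta}+\sigma^{2m}h^{\frac{2(d-\eta m)}\beta}\Big)\le C\nu^2\Big(\sigma^{d+m}+\sigma^{2m+\frac{2d}\beta-2C_0\eta}\Big).
\end{equation*}
For the last inequality, recall that $h=\sigma^{1-\eta}$, so that the second and third terms are powers of $\sigma$ whose exponents equal $2m+2d/\beta$ at $\eta=0$. If $c$ in \eqref{eq:nu} is small, then the proviso in \eqref{eq:mgf} holds and the bound there is at most $2$. By \eqref{eq:chi}, the $\chi^2$ divergence is at most $1$, and so
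\begin{equation*}
\TV\big(\ee\,\Pi(\nu f),\Pi(\nu\bar f)\big)\le1/2.
\end{equation*}

\emph{Step 5: removing the thickness.} Let $\varphi$ run through a sequence that converges weakly to the measure with mass $\sigma^m$ at each point of $\sigma\zz^m$. By a change of variables, $f\,dz$ converges weakly to $\mu_\xi$ for every $\xi$. Along a subsequence, $\bar f$ converges weak-$*$ in $L^\infty(\T)$ to some $f_0$ with $|f_0-1|\le C\sigma$. The Laplace functionals of the two point processes then converge, so their laws converge weakly to $\ee\,\Pi(\nu\mu_\xi)$ and $\Pi(\nu f_0)$. Total variation is lower semicontinuous under weak convergence, and the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
We first place the construction in Euclidean space. The shear that replaces $y_i$ by $y_i-\sigma x_i/(10R)$, $i\le m$, identifies $\T$ with a product of $d$ circles of length $10R$ and $m$ circles of length $10$. Imbed this product in $\rr^{2(d+m)}$ in the standard way. The resulting map $E$ is bi-Lipschitz, has bounded derivatives of every positive order, and induces a metric with constant coefficients, all uniformly in $R$ and $\sigma$. For a large constant $\Lambda$, let
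\begin{equation*}
M'=\L\Lambda E(\T),\qquad M=\Lambda E(M_\xi).
\end{equation*}
Both manifolds are connected. We verify the remaining conditions of Definition \ref{def:regular}, choosing the constants in the order $a$, $\sigma_0$, $\Lambda$.

\emph{Densities.} By Lemma \ref{lem:deform}, the image of $\mu_\xi$, once normalized, has density $1+O(a)$ with respect to the uniform measure on $M$. Choose $a$ so that this lies in $[w,W]$. Then choose $\sigma_0$, with $1/\sigma_0$ an integer, so small that Proposition \ref{prop:hidden} applies and that the normalized $f_0$ also lies in $[w,W]$.

\emph{Regularity.} By Lemma \ref{lem:deform}(b) and the inverse function theorem, each point of $E(M_\xi)$ or $E(\T)$ lies on a patch that is a graph over a tangent ball of radius $c$, with derivatives up to order $\beta$ bounded by $C$. Dilation multiplies the radius by $\Lambda$ and the $i$-th derivative by $\Lambda^{1-i}$. Thus $M$ and $M'$ are regular for large $\Lambda$.

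\emph{Reach.} By Lemma \ref{lem:deform}, the graphs of distinct $u_b$, $b\in\sigma\zz^m$, are at distance at least $\sigma/4$ from each other. So two points $p,q\in E(M_\xi)$ with $|p-q|\le c\sigma$ lie on one patch, and $\dist(q-p,T_pE(M_\xi))\le C|p-q|^2$. For all other pairs, this distance is at most $|p-q|\le|p-q|^2/(c\sigma)$. By \eqref{eq:federer}, $\tau_M\ge c\Lambda\sigma$. For large $\Lambda$ we therefore have $\tau_M\ge\sigma/\sigma_0$, and also $\tau_{M'}\ge1$.

\emph{Volume.} Both volumes are at most $C_1R^d\sigma^{-m}$, for a constant $C_1\ge1$. Given $V\ge C_1\sigma_0^{-m}$ and $\tau\in[0,1]$, set
\begin{equation*}
\frac1\sigma=\left\lfloor\frac1{\sigma_0\tau}\wedge\Big(\frac V{C_1}\Big)^{\frac1m}\right\rfloor,\qquad R=\left\lfloor\Big(\frac{V\sigma^m}{C_1}\Big)^{\frac1d}\right\rfloor .
\end{equation*}
Then $\sigma_0\tau\le\sigma\le\sigma_0$ and $R\ge1$, while $\sigma\asymp\delta$ and $R^d\asymp V\delta^m$. The normalized image of $\mu_\xi$ belongs to $\cP_d(V,\tau)$ for every $\xi$, and that of $f_0$ belongs to $\cP_{d+m}(V,\tau)$.

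Now take equality in \eqref{eq:nu}. The measures $\nu\mu_\xi$ and $\nu f_0$ all have total mass at least $2n_0$, where
\begin{equation*}
n_0=c\nu R^d\asymp\min\left\{V^{\frac12}\delta^{-\frac d2},\;V\delta^{-\frac d\beta+C_0\eta}\right\}.
\end{equation*}
If $n_0<20$, then $n^*\ge1\ge n_0/20$. Otherwise suppose that $n^*\le n_0$. By Chebyshev's inequality, each of the Poisson processes has at least $n^*$ points with probability at least $9/10$. On that event, $n^*$ of its points, chosen at random, form an independent sample from the normalized intensity. Applying the test to these points distinguishes $\ee\,\Pi(\nu\mu_\xi)$ from $\Pi(\nu f_0)$ with both errors at most $1/5$. Their total variation distance is then at least $3/5$, which contradicts Proposition \ref{prop:hidden}. Hence $n^*\ge n_0/20$ in all cases. Since $\eta$ may be taken arbitrarily small and $C_0$ does not depend on it, the theorem follows.
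\end{proof}

\end{document}
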